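# Shift Invariance Can Reduce Adversarial Robustness Even When the Data Are Shift Invariant

Claude

*Autonomous unpublished manuscript*

## Abstract

Singla, Ge, Basri and Jacobs showed that shift invariance can bring adversarial examples closer by a factor of $\sqrt d$ on $d$-pixel images, for linear classifiers and for a convolutional kernel. We determine how far this extends to arbitrary classifiers, on data that already contain every shift of every image. We first consider all methods that make a classifier invariant by evaluating it $Q$ times per input. In the worst case the best such method multiplies the robust error by $\Theta(d^{1/\lceil Q/2\rceil})$, even with two classes and an attack radius reduced by a factor of order $\sqrt{d/\log d}$. Next, for three or more classes and $d^3\le Q\le e^{cd}$, we show that preserving robust accuracy costs a factor $\Theta(\sqrt{d/\log Q})$ in the radius. Finally, we remove all computational limits and find the exact factor by which invariance can lower the odds of robust classification, at every ratio of radii $\lambda\ge1$.

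## 1 Introduction

An *adversarial example* is an input that lies close to a correctly classified image but receives a different label. Singla et al. (2021) identified invariance to circular shifts as one source of such inputs. They separate a white dot from a black dot on a gray background of $d$ pixels. A fully connected kernel does this with robust radius $1$, while shift-invariant linear classifiers and a convolutional kernel achieve only $1/\sqrt d$.

This gap depends on the model. The nearest-neighbor rule on all shifts of the two dots is invariant and has robust radius $1/\sqrt2$. One might therefore expect invariance itself to be harmless whenever the data and their labels are invariant.

A small example shows otherwise. For even $d\ge4$, take the $3d$ sinusoids
$$x_j(t)=\cos\frac{2\pi(3t+j)}{3d},\qquad j\in\mathbb Z_{3d},$$
and give $x_j$ the label $j\bmod 3$. They form a regular polygon, with side $2r$ say, and each class consists of the shifts of one image. An invariant classifier that is robust at radius $r$ on one image is robust on its whole class. Any two classes contain adjacent vertices, so its robust accuracy is at most $1/3$. A classifier without invariance can protect every second vertex, reaching $1/2$ at nearly twice the radius.

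In Sections 3 and 4 we study *wrappers*, which make a given classifier invariant by evaluating it at several points. Voting over shifts and moving the input to a canonical position are examples. We prove that a gap of about $\sqrt d$ returns for every wrapper with polynomially many queries. With few queries it appears for two classes and a nearly perfect classifier. In Section 5 we allow all invariant classifiers, and show that the sinusoids are the first in a family of extremal examples.

**Our main contribution is a set of lower bounds on the robustness lost to shift invariance that assume no particular architecture or training rule, each with a matching upper bound.**

## 2 Related Work

### 2.1 Invariance and Adversarial Examples

The theorems of Singla et al. (2021) concern particular models, as do later results on trained ReLU networks (Frei et al., 2023) and random convolutional networks (Daniely and Mehalel, 2026). The closest result we know for arbitrary classifiers is that of Kamath et al. (2021). They prove a trade-off between adversarial accuracy and accuracy on shifted inputs, for a distribution that is not shift invariant. In our setting the unrestricted classifier is tested on all shifts too, so it cannot benefit from aligned data. Our attacks use concentration of measure, as in Fawzi et al. (2018).

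### 2.2 Making Classifiers Invariant

On invariant data, averaging over a group cannot increase a convex risk. Lyle et al. (2020) note that averaging can fail for the zero-one loss. Frame averaging (Puny et al., 2022) and learned canonicalization (Kaba et al., 2023) achieve invariance with fewer evaluations. Dym et al. (2024) prove that for several groups these methods cannot preserve continuity. Our bounds are quantitative and allow arbitrary adaptive queries.

### 2.3 Optimal Robust Classifiers

Dai et al. (2023) and Gnecco Heredia et al. (2025) describe optimal robust accuracy through independent sets in a graph of conflicting examples. The latter work shows that randomized classifiers can beat deterministic ones when there are three or more classes. For two classes, thresholding removes this advantage (Gnecco Heredia et al., 2023), and the two-class case of our Lemma 2 is essentially that argument. The gaps we prove are between two deterministic classifiers.

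Our upper bounds combine known tools: random translates (Lautemann, 1983), exponential clocks (Buchbinder et al., 2013), Gaussian smoothing (Cohen et al., 2019) and a packing bound of Rankin (1955). Hiding a random direction from an algorithm is a standard device in query lower bounds (Nemirovski, 1994). The lattice in Section 9 is the standard realization of the maximal abelian cover of a complete graph (Kotani and Sunada, 2001).

## 3 Shift invariance and robust error

Images are vectors in $\mathbb R^d$, and $x^s(t)=x(t+s)$ denotes a circular shift. Norms are Euclidean, and $B(x,r)$ is a closed ball. A classifier is a map $h:\mathbb R^d\to[K]=\{1,\dots,K\}$, where $K\ge2$. It is *shift invariant* if $h(z^s)=h(z)$ for all $z$ and $s$. It is *$r$-robust* at $(x,y)$ if it equals $y$ throughout $B(x,r)$.

A *dataset* is a finitely supported distribution $\mu$ on labeled images that gives $(x,y)$ and $(x^s,y)$ equal mass. We write $\mathrm{acc}_r(h)$ for the mass on which $h$ is $r$-robust, and $\mathrm{err}_r(h)=1-\mathrm{acc}_r(h)$. Throughout, $c$ and $C$ are sufficiently small and sufficiently large positive absolute constants. Classifiers and algorithms are Borel measurable.

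A **$Q$-query wrapper** is a randomized procedure with two phases.

- In training, it may draw $e^{cd}$ labeled samples from $\mu$ and evaluate $h$ at $e^{cd}$ points of its choice.
- It then fixes a deterministic algorithm. On input $z$, this algorithm evaluates $h$ at no more than $Q$ adaptively chosen points and returns a label $g(z)$.

The classifier $g$ must be shift invariant. Computation is unlimited, and the queries need not be shifts of $z$. Expectations are over training, so the attacker knows all of the wrapper's random choices.

**Theorem 1.** *Let $d$ be sufficiently large, $Q\ge1$ and $q=\lceil Q/2\rceil$.*

1. *For every $Q$-query wrapper there are a two-class dataset of images of norm at most $2$ and a classifier $h$ such that*
$$\mathrm{err}_{1/10}(h)\le Cd^{-1/q},\qquad \mathbb E\,\mathrm{acc}_r(g)\le0.51\quad\text{for } r=2\sqrt{(\log d)/d}.$$
2. *Some $Q$-query wrapper satisfies $\mathbb E\,\mathrm{err}_R(g)\le4d^{1/q}\,\mathrm{err}_R(h)$ for every dataset, classifier $h$ and radius $R$.*

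Canonicalization is the case $Q=1$. However it is learned, it can turn a robust error of $O(1/d)$ into chance performance against a much weaker attack. Three queries can do the same to an error of $O(1/\sqrt d)$.

All proofs are in the supplementary material, and we sketch the idea here. Let $h$ be wrong on a few random shifts of each image. A wrapper that receives evenly divided answers has to guess. Such a pattern of answers needs at most $q$ errors, so some translate of it is likely to occur once the error rate exceeds about $d^{-1/q}$. An invariant wrapper has no preferred origin, so it encounters that translate on a set of inputs of measure $\Omega(1/d)$. In high dimension, almost every image is close to such a set.

**Corollary 1.** *Keeping the robust error within a constant factor requires $\Omega(\log d)$ queries, even if the radius may shrink by a factor $\frac1{20}\sqrt{d/\log d}$. With $O(\log d)$ queries this is possible at the original radius.*

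## 4 Shift invariance and the robust radius: two classes vs. three

Suppose now that the wrapper can afford to inspect every shift. A majority vote at most doubles the robust error. For two classes, a vote with a random threshold loses nothing in expectation (Lemma 2 with $\phi=h$ and $m=1$). For three classes, a loss of accuracy can be avoided only by giving up most of the radius.

**Theorem 2.** *Let $d$ be sufficiently large and $d^3\le Q\le e^{cd}$.*

1. *Suppose $d$ is even and $3\le K\le Q$. For every $Q$-query wrapper there are a dataset of images of norm at most $2$ and a classifier $h$ such that*
$$\mathrm{acc}_{1/10}(h)\ge\frac12,\qquad \mathbb E\,\mathrm{acc}_r(g)\le\frac1K+\frac1Q\quad\text{for } r=90\sqrt{(\log Q)/d}.$$
2. *For every $K$ and $R>0$, some $Q$-query wrapper satisfies, for every dataset and classifier $h$,*
$$\mathbb E\,\mathrm{acc}_r(g)\ge\mathrm{acc}_R(h)-\frac1Q\quad\text{for } r=\frac R{16}\sqrt{(\log Q)/d}.$$

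For polynomial $Q$, preserving accuracy thus costs a factor $\Theta(\sqrt{d/\log d})$ in the radius. The exponent $1/2$ of the dot example applies to every such wrapper, and it cannot be raised.

In the construction for the first part, $h$ robustly reports the true label on half of the shifts. On the other half it reports a false label, which changes under tiny perturbations in hidden directions. The wrapper cannot find these directions, so the two labels look equally reliable. Its choices define a tournament on the labels, in which at most one label is unbeaten. The attacker exposes a false label that beats the true one.

For the second part, a shift may vote only if many noisy copies of it receive the same label. Each shift can then support only one label near a given image, which is enough for a weighted vote to lose nothing.

## 5 Shift invariance and the best possible classifier

Finally, we compare an arbitrary classifier at radius $\lambda r$, where $\lambda\ge1$, with the best invariant classifier at radius $r$. Define
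$$m=\begin{cases}K-1,&1\le\lambda\le\sqrt2,\\[4pt] \min\left\{K-1,\ \left\lceil\dfrac2{\lambda^2-2}\right\rceil\right\},&\lambda>\sqrt2.\end{cases}$$

**Theorem 3.** *Fix $K\ge2$ and $\lambda\ge1$.*

1. *For every sufficiently large even $d$, depending on $K$ and $\lambda$, there are a dataset, a radius $r>0$ and a classifier $h$ with $\mathrm{acc}_{\lambda r}(h)\ge1/2$, such that every shift-invariant $g$ has $\mathrm{acc}_r(g)\le1/(m+1)$.*
2. *For every $d$, dataset, radius $r>0$ and classifier $h$, some shift-invariant $g$ satisfies*
$$\mathrm{acc}_r(g)\ge\frac{\alpha}{\alpha+m(1-\alpha)},\qquad \alpha=\mathrm{acc}_{\lambda r}(h).$$

In other words, invariance divides the odds $\mathrm{acc}/\mathrm{err}$ by exactly $m$ in the worst case. For $\lambda\le\sqrt2$ it can lower robust accuracy from $1/2$ to $1/K$. Beyond $\sqrt2$ the loss is bounded independently of $K$, and it decreases in integer steps until it vanishes at $\lambda=2$.

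The number $m$ counts the rival labels that can be robustly present near one image. The extreme arrangement is a regular simplex. We use a crystal in which the neighbors of every vertex form such a simplex, and encode its translations as shifts of an image. For $m=2$ the crystal is a line with three alternating labels, as in the sinusoid example.

## 6 Conclusion

Shift invariance can reduce robustness even when it is an exact symmetry of the task. For three or more classes, preserving robust accuracy costs a factor of $2$ in the radius in the worst case. The factor grows to $\Theta(\sqrt{d/\log d})$ if the invariant classifier is obtained through polynomially many queries. With $o(\log d)$ queries, even a nearly perfect binary classifier can be reduced to chance.

These are worst-case statements, and Theorems 1 and 2 concern access to predicted labels. We do not prove lower bounds for methods that inspect a network's weights, and the lower bounds of Theorems 2 and 3 are proved only for even $d$.

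# Supplementary Material

Let $\Phi$ be the standard normal distribution function, and let $\gamma=N(0,I/n)$ on a Euclidean space of dimension $n$. We use three standard facts.

- **(G1)** If $\gamma(S)\ge\Phi(a)$, then $\gamma(S+B(0,t/\sqrt n))\ge\Phi(a+t)$ (Borell, 1975).
- **(G2)** If $\gamma(S)\ge\Phi(a)$ and $\|v\|\le t/\sqrt n$, then $\gamma(S+v)\ge\Phi(a-t)$. This follows from the Neyman–Pearson lemma; see Cohen et al. (2019).
- **(G3)** Let $v,v'\sim\gamma$ be independent and let $O$ be orthogonal. Then $\langle v,Ov\rangle$ and $\langle v,Ov'\rangle$ deviate from their means, $\mathrm{tr}(O)/n$ and $0$, by more than a fixed constant with probability $e^{-\Omega(n)}$ (Rudelson and Vershynin, 2013).

Let $a_R(x,y)$ be the fraction of shifts $s$ for which $h$ is $R$-robust at $(x^s,y)$. Since datasets are shift invariant,
$$\mathbb E_\mu\,a_R(x,y)=\mathrm{acc}_R(h).\tag{1}$$

Call a deterministic query algorithm *canonical* if it begins by replacing its input with the lexicographically least shift. Such an algorithm is shift invariant for every oracle. Adding this step to a wrapper does not change $g$, so we assume it is present. The symbol $\bot$ means "no label."

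## 7 Proof of Theorem 1 and Lemma 1

Both query lower bounds use a random *object* $(x,y,f)$, consisting of an image, a label and a map $f:\mathbb R^d\to[K]\cup\{\bot\}$. Draw $N=\lceil e^{4cd}\rceil$ independent objects. Let $\mu$ be the law of $(x_i^s,y_i)$ for uniform $i$ and $s$. Let $h(z)$ be the first value $f_i(z)$ other than $\bot$, or $1$ if there is none.

The next lemma, proved at the end of this section, lets us analyze one object.

**Lemma 1.** *Suppose that:*

*(a) on each fixed ball of radius $1/10$, the probability that $f$ takes a value other than $\bot$ is at most $e^{-12cd}$;*

*(b) each fixed canonical algorithm making $Q$ queries to $f$ is $r$-robust at $(x,y)$ with probability at most $\beta$.*

*Then, for large $d$, with probability at least $1-e^{-3cd}$ we have $f_j\equiv\bot$ on $B(x_i^s,1/10)$ for all $s$ and $i\ne j$. Moreover, every $Q$-query wrapper has $\mathbb E\,\mathrm{acc}_r(g)\le\beta+2e^{-3cd}$, where the expectation includes the objects.*

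Consequently, any event of probability $1-O(e^{-3cd})$ contains a fixed choice of objects for which
$$\mathbb E\,\mathrm{acc}_r(g)\le\beta+O(e^{-3cd}).\tag{2}$$

**Proof of Theorem 1, part 1.** Take $C\ge e^8$. If $Cd^{-1/q}\ge1$, the zero image with two equally likely labels proves the claim. Otherwise $Q\le2q<\frac14\log d$ and $\varepsilon:=64d^{-1/q}\le\frac12$.

*The object.* Independently draw $x\sim\gamma=N(0,I/d)$, a uniform $y\in\{1,2\}$ and a uniform $\tau\in[0.2,0.3]$. For each $s\in\mathbb Z_d$, obtain $\ell_s$ by flipping $y$ independently with probability $\varepsilon$.

For any image $z$, define $f_z(p)=\ell_s$ for the least $s$ with $\|p-z^s\|\le\tau$, and $f_z(p)=\bot$ if there is no such $s$. The object is $(x,y,f_x)$.

Bounding density times volume shows that every ball of radius $0.4$ has $\gamma$-measure at most $(0.4\sqrt e)^d<0.66^d$. A union bound over shifts gives (a).

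*Moving the center.* To check (b), fix a canonical algorithm. On input $z$ its decision tree contains at most $3^Q$ query points. Call $z$ *good* for $\tau$ if its $d$ shifts are pairwise at least $1$ apart and every query point $p$ in the tree satisfies
$$\Big|\min_s\|p-z^s\|-\tau\Big|>r.$$
Goodness is shift invariant. By (G3) and the uniformity of $\tau$, a random $z\sim\gamma$ fails to be good with probability at most $o(1)+20r\,3^Q=o(1)$. Thus, for all but an $o(1)$ fraction of $\tau$, good images have measure at least $0.9$.

If $z$ is good and $\|z-x\|\le r<0.1$, then $f_z$ and $f_x$ agree at every query point of its tree. Define
$$S=\{z\text{ good}:\text{ on input }z\text{ with oracle }f_z,\text{ the output is not }y\}.$$
This set depends on $(\tau,y,\ell)$ but not on $x$. The algorithm is not $r$-robust at $(x,y)$ whenever $B(x,r)$ meets $S$.

*A misleading pattern.* Fix $\tau$ and a good $z$. Each query to $f_z$ returns $\bot$ or reveals one entry of $\ell$. Follow the run in which newly revealed entries alternate between $1$ and $2$. It reads a pattern on a set $I$ of at most $Q$ positions, containing each label at most $q$ times. Choose a label $y(z)\in\{1,2\}$ that differs from its output.

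Suppose $y=y(z)$. Since $|I-I|\le Q^2$, we can greedily choose at least $d/Q^2$ disjoint translates of $I$. Independently, each carries the translated pattern with probability at least
$$\varepsilon^q(1-\varepsilon)^q\ge32^q/d.$$
The probability that none does is at most $\exp(-32^q/Q^2)\le e^{-8}$. If $I$ is empty, the pattern always occurs.

Replacing $f_z$ by $f_{z^t}$ has the same effect as replacing each $\ell_s$ by $\ell_{s-t}$, and the algorithm treats the inputs $z$ and $z^t$ identically. So if the pattern occurs on $I-t$, then $z^t\in S$.

*Concentration.* Fix $\tau$ for which good images have measure at least $0.9$. Some label $y^*$ equals $y(z)$ on a set $D$ of good images with $\gamma(D)\ge0.45$. Let $\bar S$ be the union of the shifts of $S$.

Given $y=y^*$, we have $\mathbb E_\ell\,\gamma(D\setminus\bar S)\le e^{-8}$. By Markov's inequality, $\gamma(\bar S)\ge1/4$ with probability at least $1-5e^{-8}>0.998$. Therefore $\gamma(S)\ge1/(4d)$ with overall probability at least $0.499-o(1)$.

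In that event, (G1) shows that $B(x,r)$ meets $S$ with probability at least
$$\Phi\big(2\sqrt{\log d}-\sqrt{2\log(4d)}\big)=1-o(1).$$
This proves (b) with $\beta=0.502$.

*Fixing the dataset.* By Chebyshev's inequality, the fraction of flipped entries among all $N$ objects exceeds $2\varepsilon$ with probability at most $1/(Nd\varepsilon)\le1/N$. By Lemma 1 and (G3), with probability $1-O(e^{-3cd})$ all images therefore have norm at most $2$ and $\mathrm{err}_{1/10}(h)\le2\varepsilon\le Cd^{-1/q}$. Now apply (2). $\square$

**Proof of Theorem 1, part 2.** Draw independent uniform offsets $t_1,\dots,t_{2q-1}\in\mathbb Z_d$. Move the input to its canonical position, evaluate $h$ at these offsets, and return the most frequent label.

An input $z\in B(x,R)$ has canonical position $z^s$ for some $s$. An error requires $h$ to be non-robust at $(x^{s+t_i},y)$ for at least $q$ indices $i$. Write $\eta=1-a_R(x,y)$. A union bound over $s$ and the choice of indices shows that $g$ is non-robust at $(x,y)$ with probability at most
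$$\min\{1,d(4\eta)^q\}\le4d^{1/q}\eta.$$
Average using (1). $\square$

**Proof of Lemma 1.** By independence and (a), the first assertion fails with probability at most $N^2de^{-12cd}\le e^{-3cd}$.

For the second, fix $i$. Simulate training with $f_i$ deleted from $h$, replacing any sample from object $i$ by a fixed labeled image. This simulation is independent of object $i$. It agrees with real training unless index $i$ is sampled or a simulated query $p$ has $f_i(p)\ne\bot$. These events have total probability at most
$$e^{cd}/N+e^{-11cd}\le2e^{-3cd}.$$

Condition on the other objects and the simulation. Each query to $h$ can be answered with one query to $f_i$, so (b) bounds the probability that the resulting algorithm is robust at $(x_i,y_i)$ by $\beta$. An invariant classifier is robust at all shifts of a labeled image or at none. Averaging over $i$ finishes the proof. $\square$

## 8 Proof of Theorem 2 and Lemma 2

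**Proof of Theorem 2, part 1.** Write $d=2n$. Let $V_+$ and $V_-$ be the $+1$ and $-1$ eigenspaces of the shift by $n$. They are orthogonal, are preserved by all shifts, and each has dimension $n$. Put
$$M=Q^4,\qquad\theta=30\sqrt{(\log Q)/n}<1.$$

*The object.* Independently draw:

- $v_0,\dots,v_M\sim N(0,I/n)$ in $V_+$;
- $u,\xi_1,\dots,\xi_M\sim N(0,I/n)$ in $V_-$;
- uniform labels $y,k_1,\dots,k_M\in[K]$.

For $1\le j\le M$, set $w_j=\sqrt{1-\theta^2}\,v_0+\theta v_j$ and $b_j=u+\xi_j$. The image is $x=w_1+u$.

To define $f(z)$, maximize $\langle z,w_j^s\rangle$ over $1\le j\le M$ and $0\le s<n$, breaking ties lexicographically. Return $\bot$ if $\|z\|>2$ or the maximum is at most $1/2$. Otherwise, for the maximizing pair, return $y$, $k_j$ or $1$ according as $\langle z,b_j^s\rangle$ is positive, negative or zero.

A shift by $0<s<n$ has trace zero on $V_+$. By (G3), outside an event of probability $O(Mn)e^{-\Omega(n)}\le e^{-13cd}$, the following hold:

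- all of $v_j,w_j,u,\xi_j$ have norms in $[0.99,1.01]$;
- $|\langle u,\xi_j\rangle|\le0.01$ and $|\langle w_1,w_j^s\rangle|\le0.01$ for all $j$ and $0<s<n$.

Call such an object *regular*. For a regular object, take $0\le s<n$ and $z\in B(x^s,1/10)$. Then $\|z\|<2$, and for every $j$ and every $s'\ne s$ in $[0,n)$,
$$\langle z,w_1^s\rangle>0.8,\qquad\langle z,w_j^{s'}\rangle<0.2,\qquad\langle z,b_j^s\rangle>0.7.$$
Hence $f\equiv y$ on the balls around half of the shifts.

If a regular object has $f\ne\bot$ somewhere in a fixed ball $B(z_0,1/10)$, then $\|z_0\|\le2.1$ and $\langle z_0,w_j^s\rangle>0.39$ for some $j,s$. This has probability at most $Mne^{-\Omega(n)}$, which gives (a) for small $c$.

*A tournament on the labels.* To check (b), fix a canonical algorithm and write $\Gamma(z;f)$ for its output. Let $f_{w,b,y,k}$ be defined like $f$, using the single triple $(w,b,k)$ in place of the $M$ triples $(w_j,b_j,k_j)$. For $w\in V_+$ and $u'\in V_-$ we have
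$$f_{w,b,y,k}=f_{w,-b,k,y},\qquad\Gamma(w+u';\cdot)=\Gamma(w-u';\cdot).\tag{3}$$
For distinct labels $y,k$, define
$$P_{yk}(w,u')=\Pr_\xi\big[\Gamma(w+u';f_{w,u'+\xi,y,k})=y\big],$$
where $\xi\sim\gamma=N(0,I/n)$ in $V_-$. By (3) and the symmetry of $\xi$, the quantity $P_{ky}(w,-u')$ is the probability that this same experiment outputs $k$. Thus
$$P_{yk}(w,u')+P_{ky}(w,-u')\le1.$$

Let $S_{yk}(w)=\{u':P_{yk}(w,u')\le1/2\}$. Say that $k$ *beats* $y$ at $w$ if $\gamma(S_{yk}(w))\ge1/2$. The sets $S_{yk}(w)$ and $-S_{ky}(w)$ cover $V_-$, so in each pair at least one label beats the other. At most one label is unbeaten at each $w$.

It follows that at most one label is unbeaten at more than half of $w_1,\dots,w_M$. Since $y$ is independent of these vectors, with probability at least $1-1/K$ it is beaten at $w_j$ for at least $M/2$ indices $j$.

*The attack.* Condition on $y$ and $w_1,\dots,w_M$, and suppose this event holds. For each index at which $y$ is beaten, let $k_j^*$ be the least label that beats it. Define $t$ by $\Phi(-t)=Q^{-2}$, so that $t\le2\sqrt{\log Q}$.

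By (G1), the ball $B(u,t/\sqrt n)$ misses $S_{yk_j^*}(w_j)$ with probability at most $Q^{-2}$. By Markov's inequality, except with probability $2Q^{-2}$ it meets this set for at least $M/4$ indices. For each such index choose a point $u_j$ in the intersection, and for all other indices put $u_j=u$. By measurable selection, we may take $u_j$ to be a function of $(w_j,y,u)$ alone, defined in this way on the whole probability space.

Consider the $M$ simulated runs
$$\Gamma(w_j+u_j;\,f_{w_j,b_j,y,k_j}).\tag{4}$$
Condition also on $u$, and take an index with $u_j\in S_{yk_j^*}(w_j)$. With probability $1/K$ we have $k_j=k_j^*$. In that case, the vectors $b_j$ for which (4) differs from $y$ have measure at least $1/2$ under $N(u_j,I/n)$. By (G2), they have measure at least $Q^{-2}$ under the true law $N(u,I/n)$.

The pairs $(b_j,k_j)$ are conditionally independent. Hence some run in (4) is wrong, except with probability
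$$\exp\big(-M/(4KQ^2)\big)\le e^{-Q/4}.$$
For a regular object, all these inputs satisfy
$$\|w_j+u_j-x\|\le2.02\,\theta+t/\sqrt n\le90\sqrt{(\log Q)/d}=r.$$

*The other triples stay hidden.* We now remove the conditioning and compare the runs (4) with runs that use the full oracle $f$. Fix $j$ and put $\rho=1-\theta^2$. For $l\ne j$, write
$$w_l=\rho w_j+\sqrt{1-\rho^2}\,\zeta_l.$$
Here $\zeta_l\sim N(0,I/n)$ is independent of $(w_j,y,u,\xi_j,k_j)$, and hence of all queries in the $j$th simulated run.

The two oracles can differ at a query $z$ only if $\|z\|\le2$ and, for some $l\ne j$ and $s$,
$$\langle z,w_l^s\rangle\ge\max\{1/2,\langle z,w_j^s\rangle\}.$$
This implies
$$\sqrt{1-\rho^2}\,\langle z,\zeta_l^s\rangle\ge(1-\rho)\langle z,w_l^s\rangle\ge(1-\rho)/2,$$
so $\langle z,\zeta_l^s\rangle\ge\theta/\sqrt8$. Given $z$, this inner product is a centered Gaussian of variance at most $4/n$. The event therefore has probability at most $e^{-n\theta^2/64}\le Q^{-14}$. A union bound over $j,l,s$ and the queries gives $M^2nQ\cdot Q^{-14}\le Q^{-4}$.

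Adding the exceptional probabilities proves (b) with $\beta=1/K+O(Q^{-2})$. With probability $1-O(e^{-3cd})$, all $N$ objects are regular and the first assertion of Lemma 1 holds, so $\mathrm{acc}_{1/10}(h)\ge1/2$. Since $Q\le e^{cd}$, inequality (2) completes the proof. $\square$

The remaining upper bounds use a weighted vote. Given $\phi:\mathbb R^d\to[K]\cup\{\bot\}$, let $p_k(z)$ be the fraction of shifts with $\phi(z^s)=k$. Draw independent exponential variables $E_1,\dots,E_K$ of rate $1$, and define the shift-invariant classifier
$$g(z)=\arg\max_k\ p_k(z)/E_k,\tag{5}$$
breaking ties toward the least label.

**Lemma 2.** *Suppose $\phi\equiv y$ on $B(x^s,r)$ for at least a fraction $a$ of the shifts. Suppose also that on each ball $B(x^s,r)$, the map $\phi$ takes at most $m\ge1$ values in $[K]\setminus\{y\}$. Then $g$ is $r$-robust at $(x,y)$ with probability at least $a/(a+m(1-a))$.*

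**Proof.** Assume $a>0$. For $k\ne y$, let $\beta_k$ be the fraction of shifts whose ball contains a point with $\phi=k$. Then $\sum_{k\ne y}\beta_k\le m(1-a)$.

Throughout $B(x,r)$ we have $p_y\ge a$ and $p_k\le\beta_k$. So $g$ is robust if $E_y/a<E_k/\beta_k$ for every $k\ne y$ with $\beta_k>0$. These are independent exponential variables of rates $a$ and $\beta_k$, so the event has probability $a/(a+\sum_{k\ne y}\beta_k)$. $\square$

**Proof of Theorem 2, part 2.** Put $\sigma=R/(4\sqrt d)$ and $T=\lfloor Q/d\rfloor$. Draw independent $\xi_1,\dots,\xi_T\sim N(0,\sigma^2I)$. Let $[z]$ be a nearest point to $z$ in the grid $(2r/\sqrt d)\mathbb Z^d$, so that $\|[z]-z\|\le r$.

Set $\phi(z)=k$ if $h([z]+\xi_i)=k$ for every $i$, and $\phi(z)=\bot$ if the answers disagree. The vote (5) uses at most $dT\le Q$ queries.

Fix $(x,y)$. Except with probability $Te^{-d/2}$, every $\xi_i$ has norm at most $R/2$. Since $2r\le R/2$, we then have $\phi\equiv y$ on $B(x^s,r)$ whenever $h$ is $R$-robust at $(x^s,y)$.

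Next put
$$\delta=\Phi(-2r/\sigma)=\Phi\big(-\tfrac12\sqrt{\log Q}\big)\ge Q^{-1/6}.$$
Call $k$ *dominant* at a grid point $z$ if $\pi_k(z):=\Pr[h(z+\xi_1)=k]>1-\delta$. The probability that the answers at $z$ are unanimous for a non-dominant label is
$$\sum_{k\text{ not dominant}}\pi_k(z)^T\le(1-\delta)^{T-1}\le e^{-d^{3/2}/2},$$
where we used $Q\ge d^3$.

The grid cubes centered in $B(x^s,2r)$ lie within $B(x^s,3r)$. By comparing volumes, there are at most $(\frac32\sqrt{2\pi e})^d\le7^d$ of them. So, except with probability $d\,7^de^{-d^{3/2}/2}$, every label $\phi(z)$ with $z\in\bigcup_sB(x^s,r)$ is dominant at $[z]$.

Two grid points in $B(x^s,2r)$ are at most $4r$ apart. The corresponding Gaussians have total variation distance at most $1-2\delta$, so they cannot have different dominant labels. Thus $\phi$ takes at most one label on each $B(x^s,r)$.

The two exceptional probabilities sum to at most $1/Q$. Lemma 2 with $m=1$ shows that $g$ is robust at $(x,y)$ with probability at least $a_R(x,y)-1/Q$. Average using (1). $\square$

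## 9 Proof of Theorem 3

**Proof of part 1.** For $m=1$, use the zero image with two equally likely labels. Otherwise put $J=m+1\le K$. The definition of $m$ gives
$$\lambda^2<\frac{2m}{m-1}=\frac{2-2/J}{1-2/J}.$$
We can therefore choose $r$ with
$$1-2/J<(2r)^2,\qquad(2\lambda r)^2<2-2/J.\tag{6}$$

*The crystal.* Consider the Euclidean space with orthonormal basis $e_{ij}$, $1\le i<j\le J$, and put $e_{ji}=-e_{ij}$. Define a linear map to $\mathbb R^J$ by $\partial e_{ij}=\delta_i-\delta_j$, where the $\delta_i$ are the standard basis vectors. Let $\Pi$ be the orthogonal projection onto $\ker\partial$. Since $\partial\partial^T=JI-\mathbf 1\mathbf 1^T$,
$$\|\Pi v\|^2=\|v\|^2-\|\partial v\|^2/J.$$

Let $L$ be the lattice of integer vectors in $\ker\partial$. It has full rank there, with basis the triangles $e_{ij}+e_{jJ}+e_{Ji}$ for $i<j<J$. Call an integer vector *even* if its coordinate sum is even, or equivalently if its squared norm is even. All the basis triangles are odd.

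For $i<J$, a path of two edges gives an even vector $v_i$ with $\partial v_i=\delta_i-\delta_J$. Put $v_J=0$ and $p_i=\Pi v_i$. For $i\ne j$ and $\ell\in L$,
$$\|p_i-p_j+\ell\|^2=\|v_i-v_j+\ell\|^2-2/J.\tag{7}$$
If $\ell$ is even, then $v_i-v_j+\ell$ is nonzero and even, so (7) is at least $2-2/J$. For $\ell=e_{ij}-v_i+v_j\in L$, it equals $1-2/J$.

*Blurring.* For $p\in\ker\partial$, Poisson summation gives
$$\sum_{\ell\in L}e^{-2\|\ell-p\|^2/\sigma^2}=Z_\sigma\sum_{\omega\in L^*}e^{-\pi^2\sigma^2\|\omega\|^2/2}\cos(2\pi\langle\omega,p\rangle)=Z_\sigma\big(1+o(\sigma^{-2})\big)$$
as $\sigma\to\infty$, uniformly in $p$. Here $L^*$ is the dual lattice, and $Z_\sigma>0$ does not depend on $p$.

Define the square-summable function $F_p(\ell)=\sigma Z_\sigma^{-1/2}e^{-\|\ell-p\|^2/\sigma^2}$ on $L$. Completing the square shows that, uniformly in $p$ and $p'$,
$$\|F_p-F_{p'}\|^2=2\sigma^2\big(1-e^{-\|p-p'\|^2/(2\sigma^2)}\big)+o(1).$$
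The main term increases with $\|p-p'\|$ and tends to $\|p-p'\|^2$. Also, $F_p(\cdot+\ell)=F_{p-\ell}$.

Choose $\sigma$ large, and then truncate each $F_{p_i}$ to a common large finite set $P\subset L$. By (6) and (7), the resulting functions $G_i$ satisfy, for all $i\ne j$,
$$\|G_i-G_j(\cdot+\ell)\|\ \begin{cases}>2\lambda r&\text{for every even }\ell\in L,\\ \le2r&\text{for some }\ell\in L.\end{cases}\tag{8}$$
Every $\ell\notin P-P$ gives disjoint supports and hence the same distance. Some such $\ell$ are even, so this distance exceeds $2\lambda r$. In particular, the vector in the second line of (8) belongs to $P-P$.

*The images.* Let $\psi:L\to\mathbb Z$ be the homomorphism that sends the basis triangles to successive powers of a large odd integer. It preserves parity and is injective on $P-P$. Both properties remain true modulo every sufficiently large even $d$.

Set $x_i(\psi(\ell)\bmod d)=G_i(\ell)$ for $\ell\in P$, and set all other pixels to zero. If $s\equiv\psi(\ell)$ for some $\ell\in P-P$, injectivity gives
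$$\|x_i-x_j^s\|=\|G_i-G_j(\cdot+\ell)\|.$$
For all other $s$, the supports are disjoint. Thus, for $i\ne j$, the distance $\|x_i-x_j^s\|$ exceeds $2\lambda r$ for every even $s$, and is at most $2r$ for some $s$.

Let $\mu$ be the law of $(x_i^s,i)$ for uniform $i\in[J]$ and $s\in\mathbb Z_d$. Among the balls $B(x_i^s,\lambda r)$ with $s$ even, those with different labels are disjoint. Labeling them accordingly gives a classifier with $\mathrm{acc}_{\lambda r}(h)\ge1/2$.

An invariant classifier is $r$-robust on all of a class or on none of it. Any two classes have intersecting $r$-balls, so it can be robust on at most one class. Its robust accuracy is therefore at most $1/J=1/(m+1)$. $\square$

**Proof of part 2.** Let $A_k$ be the set of images $x$ such that $(x,k)$ is in the dataset and $h$ is $\lambda r$-robust at $(x,k)$. Points in different sets $A_k$ are more than $2\lambda r$ apart. We may therefore define $\phi(z)=k$ when $z$ is within distance $r$ of $A_k$, and $\phi(z)=\bot$ when there is no such $k$.

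Suppose $\phi$ takes $n\ge2$ labels on a ball of radius $r$. The concentric ball of radius $2r$ then contains $n$ points that are pairwise more than $2\lambda r$ apart. Rescale them to points $u_1,\dots,u_n$ in the unit ball. We obtain Rankin's inequality
$$\binom n2\lambda^2<\sum_{i<j}\|u_i-u_j\|^2=n\sum_i\|u_i\|^2-\Big\|\sum_iu_i\Big\|^2\le n^2.$$
For $\lambda>\sqrt2$, this gives $n-1<2/(\lambda^2-2)$, so $n\le\lceil2/(\lambda^2-2)\rceil$. For every $\lambda$, at most $K-1$ labels differ from a given label $y$.

Lemma 2 therefore applies at every $(x,y)$ in the dataset, with the stated $m$ and $a=a_{\lambda r}(x,y)$. The function $a\mapsto a/(a+m(1-a))$ is convex on $[0,1]$. Jensen's inequality and (1) give
$$\mathbb E\,\mathrm{acc}_r(g)\ge\frac{\alpha}{\alpha+m(1-\alpha)}.$$
Some choice of the weights in (5) attains at least this value. $\square$
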